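# The Price of Treating Tasks Alike in Maximum Entropy Discrimination

Claude

*Autonomous unpublished manuscript*

## Abstract

Multitask maximum entropy discrimination (MED) couples large-margin classifiers through a prior that is exchangeable across tasks. This article determines what that symmetry costs. Consider $M$ noiseless classification tasks with $T$ Gaussian examples each, which share $k$ comparably important features in a high-dimensional space. Every prior that is symmetric in features, signs and tasks has worst-case average error of order at least $(k/T)^{2/3}$, even with $\exp(T^{2/3}/4)$ tasks. The usual spike-and-slab prior attains this rate. Giving one arbitrary task a narrower slab than the others lowers the error to order $k/T+(k/T)^{2/3}/M$, and no prior that is symmetric in features and signs does better. Both rates are tight up to a logarithmic factor, and up to constants once $M$ is moderately large. The lower bounds hold for all convex penalties with the corresponding symmetries.

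**Keywords:** multitask learning, maximum entropy, support vector machines, feature selection, exchangeability, Group Lasso, lower bounds

## 1. Introduction

Many prediction problems come in families that depend on the same few measurements. Consider a plant with thousands of sensors and hundreds of fault detectors, all of which need the same small, unknown set of sensors. Once enough detectors are trained together, that set should be obvious, and each detector should do as well as if it had been told which sensors to use.

The MED method of Jebara (2011) pursues this goal with a single convex program. Its prior has one shared switch per feature and the same Gaussian slab for every task. Treating the tasks alike seems harmless, since nothing in the problem distinguishes them. Is it?

We show that it changes the exponent of the learning curve. For noiseless Gaussian data, the best worst-case errors are as follows, up to a logarithmic factor and under the conditions of Sections 5 and 6.

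| Learner | Average error |
|---|---|
| Told the relevant features | $k/T$ |
| MED, best prior that treats tasks alike | $(k/T)^{2/3}$ |
| MED, best prior that may treat tasks differently | $k/T+(k/T)^{2/3}/M$ |

Thus selecting features inside a convex large-margin program has a price of order $(k/T)^{2/3}$. It must be paid once, and a single task can pay it for all the others. An exchangeable prior pays it $M$ times.

Section 2 discusses earlier work and Section 3 defines the learning problem. Section 4 converts priors into convex penalties. Sections 5 and 6 describe the results for equal and unequal tasks, and Section 7 concludes. The Appendix contains the formal statements and proofs.

## 2. Previous Work

The question involves multitask sparsity, the accuracy of sparse support vector machines (SVMs), and the limits of convex penalties.

MED is due to Jaakkola et al. (1999). Jebara (2011) develops its multitask form, notes its resemblance to the Group Lasso, and leaves generalization guarantees open. Existing theory shows that the cost of learning a shared representation fades as tasks are added (Baxter, 2000; Maurer et al., 2014). In regression, the task-symmetric Group Lasso reaches the known-support rate when there are enough tasks (Lounici et al., 2009). We show that the analogous statement fails for the hinge loss, for every symmetric convex penalty. Hanneke and Xu (2026) also give a setting in which additional data fail to help, but their obstruction concerns adaptation to unknown relations between tasks.

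For a single sparse halfspace with Gaussian inputs, hinge loss minimization has error guarantees of order $T^{-1/4}$ (Kolleck and Vybíral, 2015) and $T^{-1/2}$ (Genzel and Stollenwerk, 2018). The maximum $\ell_1$-margin classifier has error of order $T^{-1/3}$ up to logarithms (Chinot et al., 2022; Stojanovic et al., 2022). The margin scale $T^{-1/3}$ and the dimension threshold $T^{2/3}$ used below already appear in that work, for the $\ell_1$ norm. Nonconvex thresholding attains $1/T$ up to logarithms (Friedlander et al., 2020). With known support the optimal rate is $k/T$ (Long, 1995; Balcan and Long, 2013).

The closest published lower bound is that of Celentano and Montanari (2022), who separate symmetric convex penalties from Bayes estimation in linear regression with dimension proportional to sample size. Zhang et al. (2017) prove slow rates for separable penalties on specially constructed designs. Both concern a single task and the squared loss. To our knowledge, the cost of symmetry between tasks has not been studied.

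Our proofs use Gaussian comparison (Gordon, 1985; Thrampoulidis et al., 2015) and the primal-dual witness method (Wainwright, 2009). The unequal prior is inspired by refitting after selection (Belloni and Chernozhukov, 2013), which it carries out inside one convex program.

## 3. Multitask Learning of Halfspaces

Task $m\in\{1,\dots,M\}$ has inputs $x_{m,t}\sim\mathcal N(0,I_D)$ for $t=1,\dots,T$, all independent, and labels $y_{m,t}=\operatorname{sign}\langle w_m^*,x_{m,t}\rangle$. The unit vectors $w_m^*$ are the rows of a matrix $W^*$. They vanish outside a common unknown set $S$ of $k\ge2$ features. We call $W^*$ *balanced* if all its entries in the columns $S$ have magnitude between $1/(2\sqrt k)$ and $2/\sqrt k$.

The test error of an estimate $\hat w_m$ is its angle with $w_m^*$ divided by $\pi$. The zero vector is assigned error 1. The *risk* is the expected test error averaged over tasks.

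Let $Z_m$ have rows $y_{m,t}x_{m,t}$, and define

$$L_m(w)=\sum_{t=1}^T\big(1-(Z_mw)_t\big)_+,\qquad \eta=(k/T)^{1/3},\qquad n_*=T\eta=k^{1/3}T^{2/3}.$$

For one task, splitting the columns into $S$ and its complement gives

$$Z=[\,a\,w^{*\top}+F,\;\;G\,].$$

Here $a$, $F$ and $G$ are independent. The entries of $a$ are absolute values of standard normals, the rows of $F$ are standard normal on the orthogonal complement of $w^*$ in $\mathbb R^S$, and $G$ is a standard Gaussian matrix. We write $Z_S$ for the first block and $n(x)=\#\{t:a_t<x\}$.

The letters $c$ and $K$ denote positive absolute constants that may change between occurrences. Unmarked norms are Euclidean.

## 4. From Priors to Penalties

Let $P$ be a centered prior on $M\times D$ matrices whose moment generating function is finite everywhere. We omit bias terms and fix the margin at 1, since other margins amount to rescaling the prior and $C$. MED chooses a posterior $Q$ to minimize

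$$\mathrm{KL}(Q\|P)+C\sum_mL_m(\mathrm E_Qw_m)$$

and predicts with its mean $\hat W$. By Fenchel duality, as in maximum entropy on the mean (Vaisbourd et al., 2022), $\hat W$ is the unique solution of

$$\min_W\;R(W)+C\sum_{m=1}^ML_m(w_m),\tag{1}$$

where $R$ is the convex conjugate of $U\mapsto\log\mathrm E_Pe^{\langle U,W\rangle}$.

More generally, a *penalty* is any closed convex function $R$ with values in $[0,\infty]$, with $R(0)=0$ and bounded sublevel sets. Its estimator is the solution of (1) of least Frobenius norm. A prior or penalty is

- **feature-symmetric** if it is invariant under permutations of columns and sign changes of individual entries;
- **fully symmetric** if it is also invariant under permutations of rows.

A prior passes these symmetries to its penalty. For a feature-symmetric penalty, multiplying entries by numbers in $[-1,1]$ cannot increase $R$.

The spike-and-slab prior takes $W_{md}=s_d\theta_{md}$, with independent switches $\Pr(s_d=1)=1/(1+\alpha)$ and slabs $\theta_{md}\sim\mathcal N(0,\sigma_m^2)$. Jebara (2011) uses $\sigma_m=1$. Its penalty is $\sum_dh_\alpha(r_d)$, where $r_d^2=\sum_mW_{md}^2/\sigma_m^2$ and $h_\alpha$ is the conjugate of

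$$\psi(u)=\log\frac{\alpha+e^{u^2/2}}{\alpha+1}.$$

Put $\ell_\alpha=\sqrt{2\log(1+\alpha)}$. Since $\psi(u)\ge(u^2-\ell_\alpha^2)_+/2$ and $\psi(\ell_\alpha)\le\log2$,

$$\ell_\alpha r-\log2\le h_\alpha(r)\le\ell_\alpha r+r^2/2.$$

Therefore, if $C=\ell_\alpha/\nu$ and $\alpha\to\infty$, the MED solutions stay bounded and accumulate only at solutions of

$$\min_W\;\sum_mL_m(w_m)+\nu\sum_d\Big(\sum_mW_{md}^2/\sigma_m^2\Big)^{1/2}.\tag{2}$$

Risk bounds pass through such limits. The error is upper semicontinuous in the estimate, so by Fatou's lemma the limiting risk is at most the expected error of the worst accumulation point. This holds uniformly in $W^*$. Indeed, turning $w_m^*$ by an angle $\theta$ changes each label with probability $\theta/\pi$, so all the risks involved are equicontinuous on a compact set.

## 5. Equal Tasks

Suppose $T\ge Kk$, $D\ge Kn_*$ and $\log M\le n_*/4$. Theorem 1 shows that, for every fully symmetric penalty and every $C$,

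$$\sup_{W^*\text{ balanced}}\text{risk}\;\ge\;c\,(k/T)^{2/3}.$$

This includes spike-and-slab priors with arbitrary exchangeable switches, all mixed norms, and their sums and infimal convolutions. The condition on $D$ is of the right order, since any separating hyperplane has error $O(D/T)$. Corollary 5 extends the exponent $2/3$ to spectral penalties, including the trace norm of Argyriou et al. (2008).

Theorem 8 shows that the original MED prior, suitably tuned, has risk at most $K(k\log(DT)/T)^{2/3}$. The logarithm disappears when $M\ge(T/k)^{1/3}\log(DT)$. That prior is then optimal within its symmetry class up to a constant.

A heuristic explains the exponent. A classifier of norm $B$ has about $T/B$ examples inside its margin. They pull on a relevant feature with strength about $T/(B^2\sqrt k)$, and by chance on an irrelevant feature with strength about $\sqrt{T/B}$. Selection needs the first to exceed the second, which forces $B\lesssim1/\eta$. Adding similar tasks amplifies both pulls equally. The same chance fluctuations tilt the classifier by about $\sqrt{k/(TB)}\gtrsim\eta^2$.

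The main difficulty in the proof is that an arbitrary penalty can use many tiny irrelevant weights to alter the training margins substantially, at almost no cost in test error.

## 6. Unequal Tasks

Now keep $\sigma_1=1$ and make the other slabs very wide. The first task then controls the switches. The other tasks use the selected features almost freely and have little influence on the selection. For balanced $W^*$ and $T\ge Kk^{7/4}\log(DT)$, Theorem 10 gives

$$\text{risk}\;\le\;K\left(\frac kT+\frac1M\Big(\frac{k\log(DT)}T\Big)^{2/3}\right).$$

One might hope to remove the second term by letting the data choose a lucky task to do the selecting. Theorem 6 rules this out. If $T\ge Kk$ and $D\ge Kn_*$, then for every $M$, every $C$ and every feature-symmetric penalty,

$$\sup_{W^*\text{ balanced}}\text{risk}\;\ge\;c\left(\frac kT+\frac1M\Big(\frac kT\Big)^{2/3}\right).$$

There are $M$ versions of the unequal prior, one for each choice of the special task. Drawing one at random and running MED gives every task the improved expected error. Their uniform mixture, however, is a fully symmetric prior, to which Theorem 1 applies. Averaging priors that each attain $k/T$ can thus make MED polynomially worse.

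## 7. Discussion

Exchangeability across tasks costs a factor of $\min\{M,(T/k)^{1/3}\}$, up to a logarithm. In the range of our theorems, when $M\ge(T/k)^{1/3}\log(DT)$, the best symmetric and unequal priors have risks of exact order $(k/T)^{2/3}$ and $k/T$.

The results concern noiseless Gaussian data and classifiers without bias terms. The upper bounds use knowledge of $k$ and take $\alpha$ and the slab ratio sufficiently large, without explicit thresholds. The logarithmic gap for few tasks remains open, as does the optimal rate of unequal priors for unbalanced weights.

## Appendix A. Lower Bound for Equal Tasks

**Theorem 1** *Let $T\ge Kk$, $D\ge Kn_*$ and $\log M\le n_*/4$. For every fully symmetric penalty and every $C>0$, some balanced $W^*$ has risk at least $c\eta^2$.*

The following setup is shared with Appendix B. There and here, $o(\cdot)$ refers to $T/k\to\infty$ with all constants fixed.

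We may assume that $R$ is strongly convex. Adding a vanishing multiple of $\|W\|_F^2$ preserves the symmetries, the solutions converge to the least-norm solution, and the limit argument of Section 4 applies.

Let $\epsilon=c_1\eta^2$ and $\delta=c_2\epsilon$, with $c_1,c_2\in(0,1)$ chosen below. Fix $S$ and pair its coordinates. For $\omega\in\{\pm1\}^{\lfloor k/2\rfloor}$, give the $i$th pair the two values $(\sqrt{1-\epsilon^2}\pm\epsilon\omega_i)/\sqrt k$. An unpaired coordinate gets $1/\sqrt k$. These balanced unit vectors form a set $\mathcal P$ of diameter at most $2\epsilon$. The rows of $W^*$ are drawn independently and uniformly from $\mathcal P$.

Choose $N$ sets of pairs, all of the same size, which is at least $ck$, such that any two overlap in at most a $10^{-5}$ fraction of their elements, and

$$1\le N\le e^k,\qquad \log(N+1)\ge ck.$$

For large $k$ this is the Gilbert–Varshamov bound for constant-weight codes. For bounded $k$, take one set. Two points of $\mathcal P$ are *neighbors* if their signs differ on exactly one of these sets. The $N$ vectors from a point to its neighbors have lengths in $[c\epsilon,2\epsilon]$ and pairwise cosines in $[0,10^{-5}]$.

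Call $w$ *accurate for $w^*$ with scale $B>0$* if

$$w=B\bar w,\qquad\langle\bar w,w^*\rangle=1,\qquad\|\bar w-w^*\|\le\delta.$$

An inaccurate vector has error at least $\delta/4$.

Finally, condition on all tasks except $m$ and minimize (1) over the other rows. Then $\hat w_m$ minimizes $\tilde R+CL_m$, where $\tilde R$ is closed, strongly convex, sign-invariant, and independent of the truth and data of task $m$. We call this the *single-task reduction*.

**Proof** Let $p$ be the constant of Lemma 3, put $\beta=82/p$, and choose $c_1,c_2$ as in that lemma. By the single-task reduction, the expected fraction of rows that are inaccurate or have scale above $\beta/\eta$ is at least $p$.

Suppose a fraction at least $p/2$ of the rows are accurate with scale above $\beta/\eta$. Shrink these rows to scale $\beta/\eta$. Set the other rows, and all columns outside $S$, to zero. Average over row permutations and shrink again. None of these steps increases $R$. The result has every row equal to $(41/\eta)q$, where $q$ is the average of the restrictions $\bar w_{m,S}$ of the chosen rows. This $q$ lies within $3\epsilon$ of every point of $\mathcal P$.

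By Lemma 2 this happens with probability $o(1)$. The expected fraction of inaccurate rows is therefore at least $p/4$, and the average risk is at least $p\delta/16$. ∎

**Lemma 2** *Let $R$ be feature-symmetric and strongly convex, and let $T,D,M$ be as in Theorem 1. With probability $1-o(1)$, we have $R(W')>R(\hat W)$ for every matrix $W'$ with rows $(41/\eta)q_m$, where $q_m\in\mathbb R^S$ and $\|q_m-w_m^*\|\le3\epsilon$.*

**Proof** Fix a task. The sum $\sum_te^{-a_t/\eta}$ has mean at most $n_*$, so it is at most $2n_*$ except with probability $e^{-n_*/3}$. Also $\|Z_S\|_{\rm op}\le3\sqrt T$ except with probability $e^{-T/2}$. Define

$$\mathcal L=\{\lambda\ge0:\ \|\lambda\|=1,\ \lambda^\top a\le\eta\|\lambda\|_1+\sqrt k\}.$$

Since $\sqrt k=\eta\sqrt{n_*}$, every $\lambda\in\mathcal L$ and $x\in\mathbb R^T$ satisfy

$$\lambda^\top x\le\|(x+\mathbf 1-a/\eta)_+\|+\sqrt{n_*}.$$

Use $u_+^2\le e^u$. Taking $x=\mathbf 1$ gives $\|\lambda\|_1\le5\sqrt{n_*}$. Taking $x$ standard normal shows that the Gaussian width $\mathrm E\max_{\mathcal L}\lambda^\top x$ is at most $4\sqrt{n_*}$. Symmetrization and contraction now give

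$$\mathrm E\min_{\mathcal L}\|G^\top\lambda\|_1\ge\sqrt{2/\pi}\,(D-k)-8\sqrt{Dn_*}.$$

This minimum is $\sqrt D$-Lipschitz in $G$. As $D\ge Kn_*$, it exceeds $D/2$ except with probability $e^{-n_*}$. All these events hold for all tasks with probability at least $1-3e^{-n_*/12}$.

On these events, every $\lambda\ge0$, with $u=Z_m^\top\lambda$, satisfies

$$|\langle u,q_m\rangle|+\frac{\|q_m\|_1\|u\|_1}D\ge\frac{\eta\|\lambda\|_1}{20}.\tag{3}$$

To see this, normalize $\|\lambda\|=1$. If $\lambda\notin\mathcal L$, the first term is at least $\lambda^\top a-9\epsilon\sqrt T\ge\eta\|\lambda\|_1$, because $\epsilon\sqrt T=o(\sqrt k)$. If $\lambda\in\mathcal L$, then $\|q_m\|_1\ge\sqrt k/2$ makes the second term at least $\sqrt k/4\ge\eta\|\lambda\|_1/20$.

Optimality in (1) gives multipliers $\lambda_m\ge0$, vanishing on examples with margin above 1, such that the matrix $U$ with rows $u_m=Z_m^\top\lambda_m$ lies in $\partial R(\hat W)$. Hence

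$$\langle U,W\rangle\le\langle U,\hat W\rangle\le\sum_m\|\lambda_m\|_1\quad\text{whenever }R(W)\le R(\hat W).$$

Suppose $R(W')\le R(\hat W)$. Apply this inequality to $W'$ with the best row signs. Apply it also to each column permutation of $W'$ with the best entry signs, and average over permutations. Adding the two results and using (3) gives

$$\tfrac{41}{20}\sum_m\|\lambda_m\|_1\le2\sum_m\|\lambda_m\|_1.$$

So $U=0$ and $\hat W=0$, which contradicts $R(W')>0$. ∎

**Lemma 3** *There are absolute constants $p,c_2,c>0$ with the following property. Fix $\beta\ge1$ and $c_1=c/\sqrt\beta$, and let $T/k$ be large enough. For one task with $w^*$ uniform on $\mathcal P$, any closed proper strongly convex $R$, and any $C>0$, the minimizer of $R+CL$ is accurate with scale at most $\beta/\eta$ with probability at most $1-p$.*

We use the convex Gaussian min-max theorem (Thrampoulidis et al., 2015). Let $x$ and $\lambda$ range over compact convex sets, let $v$ be a block of coordinates of $x$, and let $\Psi(x,\lambda)$ be continuous, concave in $x$ and convex in $\lambda$. For independent standard Gaussian $G,g,f$, put

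$$\Phi=\max_x\min_\lambda\{\lambda^\top Gv+\Psi\},\qquad\Phi'=\max_x\min_\lambda\{\|\lambda\|g^\top v+\|v\|f^\top\lambda+\Psi\}.$$

Then $\Pr(\Phi\ge0)\le2\Pr(\Phi'\ge0)$ and $\Pr(\Phi\le0)\le2\Pr(\Phi'\le0)$. The published statement has $v=x$. Additional coordinates are handled by giving them Gaussian coefficients of vanishing variance.

**Proof** Put $\kappa_0=\eta/\beta$. Call $a$ *regular* if:

- $\|a\|\le2\sqrt T$;
- every interval of length $\epsilon$ contains at most $12T\epsilon$ entries of $a$;
- $n(\kappa_0)\ge T\kappa_0/4$, and $n(x/2)\ge n(x)/4$ for all $x\ge\kappa_0$.

Chernoff bounds and the Dvoretzky–Kiefer–Wolfowitz inequality show that $a$ is regular with probability $1-o(1)$. Its law does not depend on $w^*$. Fix a regular $a$, and let $\Pr_j$ be the conditional law when the truth is $w^j\in\mathcal P$.

*Step 1: ranking the possible truths.* Let $\mathcal G_j$ consist of the vectors accurate for $w^j$ with scale $1/\kappa$, where $\kappa_0\le\kappa\le\kappa_1$. Our bound will not depend on $\kappa_1$, so we may let $\kappa_1\to\infty$ at the end. With $p_0$ from Lemma 4, define

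$$V_j=\min_{\mathcal G_j}(R+CL),\qquad\tau_j=\inf\{\tau:\Pr\nolimits_j(V_j\le\tau)\ge p_0/4\}.$$

The neighbor graph is regular. Counting edges shows that at least a third of the points $i$ have a set $J$ of at least $N/4$ neighbors with $\tau_j\le\tau_i$. Fix such an $i$. If $\tau_i=\infty$, then $R=\infty$ on $\mathcal G_i$ and the minimizer never lies there. Otherwise we will prove

$$\Pr\nolimits_i(V_j\le\tau_j\text{ for some }j\in J)\ge p_0/2.\tag{4}$$

Since $\Pr_i(V_i<\tau_i)\le p_0/4$, it follows that some $V_j\le V_i$ with probability at least $p_0/4$. For small $c_2$ the sets $\mathcal G_j$ and $\mathcal G_i$ are disjoint, so the unique minimizer then lies outside $\mathcal G_i$. This proves the lemma with $p=p_0/24$.

*Step 2: removing the irrelevant features.* For $b\in\mathbb R^T$ and $\ell\ge0$, define

$$H_b(x)=\sum_t(x-b_t)_+,\qquad\mathcal C(\kappa,\ell)=\{b:H_b(\kappa)\le\ell\},$$

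$$\Delta(b;\kappa,\ell)=\min_{\lambda\ge0,\ \|\lambda\|=1}\{\lambda^\top(b-\kappa\mathbf 1)+\ell\|\lambda\|_\infty\}.$$

The minimum of a linear function $\lambda$ over $\mathcal C(\kappa,\ell)$ is $\kappa\|\lambda\|_1-\ell\|\lambda\|_\infty$ if $\lambda\ge0$, and $-\infty$ otherwise. Therefore $\operatorname{dist}(b,\mathcal C)=(-\Delta)_+$.

Let $\mathcal K_j$ be the set of triples $(\bar w,\kappa,\ell)$ with

$$\langle\bar w,w^j\rangle=1,\quad\|\bar w-w^j\|\le\delta,\quad\kappa_0\le\kappa\le\kappa_1,\quad\ell\ge0,\quad\kappa R(\bar w/\kappa)+C\ell\le\kappa\tau_j.$$

It is compact, and it is convex because the perspective of $R$ is convex. We have $V_j\le\tau_j$ exactly when some triple satisfies $Z\bar w\in\mathcal C(\kappa,\ell)$. Write $v$ for the part of $\bar w$ outside $S$, so $\|v\|\le\delta$. With fresh standard normal vectors $g,f$, set

$$\phi_j=\max_{\mathcal K_j}\{g^\top v+\Delta(Z_S\bar w_S+\|v\|f;\kappa,\ell)\},\qquad\phi_j^0=\max_{\mathcal K_j}\{g^\top v+\Delta(a;\kappa,\ell)\}.$$

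Condition on $Z_S$ and apply the min-max theorem with $\lambda$ in the probability simplex and $\Psi=\lambda^\top(Z_S\bar w_S-\kappa\mathbf 1)+\ell\|\lambda\|_\infty$. Then $\Phi\ge0$ means $V_j\le\tau_j$, and $\Phi'$ has the sign of $\phi_j$.

Let $r=K_0\delta\sqrt k$ and $\pi_0=2e^{-K_0^2k/16}$, for a large absolute constant $K_0$. The function $\phi_j$ is $\sqrt2\,\delta$-Lipschitz in $(g,f)$. If its conditional mean is at most $-r/2$, Gaussian concentration bounds $2\Pr(\phi_j\ge0)$ by $\pi_0$. Otherwise it bounds $\Pr(\phi_j\le-r)$ by $\pi_0$. The same argument applies on the other side. Under any truth, therefore,

$$\Pr(V_j\le\tau_j,\ \phi_j\le-r)\le\pi_0,\qquad\Pr(V_j>\tau_j,\ \phi_j\ge r)\le\pi_0.\tag{5}$$

In either maximization, every maximizer satisfies $g^\top v\ge g^\top v_0$, where $v_0$ comes from a fixed maximizer for $g=0$. So, except with probability $\pi_0$, its maximizers lie in $\mathcal K_j^+=\mathcal K_j\cap\{g^\top v\ge-r\}$.

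*Step 3: candidates that do not depend on $F$ or $f$.* We claim that

$$\Pr(\phi_j^0<-5r)\le\pi_0.\tag{6}$$

Suppose $\phi_j^0<-3r$ and $\mathcal K_j^+$ is nonempty. On $\mathcal K_j^+$, the expression

$$(g^\top v+3r)\|\lambda\|+\lambda^\top(a-\kappa\mathbf 1)+\ell\|\lambda\|_\infty$$

is affine in the triple and convex in $\lambda$. The minimax theorem on the simplex gives one $\lambda\ge0$, depending only on $g$, that makes it negative throughout $\mathcal K_j^+$. Normalize $\|\lambda\|=1$.

Under $\Pr_j$ we have $Z_S\bar w_S=a+F(\bar w_S-w^j)$. Thus the objective defining $\phi_j$ is at most $-3r+\delta\chi$ on $\mathcal K_j^+$, where $\chi^2=\|F^\top\lambda\|^2+(f^\top\lambda)^2$ has mean $k$. By (5), the definition of $\tau_j$ and Markov's inequality,

$$\Pr(\phi_j^0\ge-3r)\ge p_0/4-2\pi_0-1/(4K_0^2)>\pi_0.$$

Since $\phi_j^0$ is $\delta$-Lipschitz in $g$, its mean is at least $-4r$, and (6) follows.

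*Step 4: one neighbor succeeds.* Work under $\Pr_i$. Except with probability $2N\pi_0$, the vector $g$ determines for every $j\in J$ a triple $(\bar w^j,\kappa_j,\ell_j)\in\mathcal K_j$ with

$$\rho_j:=g^\top v^j+r\ge0,\qquad\operatorname{dist}(a,\mathcal C(\kappa_j,\ell_j))\le\rho_j+4r.$$

Condition on such a $g$, and write

$$b^j:=Z_S\bar w_S^j+\|v^j\|f=\langle\bar w^j,w^i\rangle a+s_j\zeta^j,$$

with $\zeta^j$ standard normal. The coefficient vector of $s_j\zeta^j$ in $(F,f)$, projected orthogonally to $w^i$, is within $\delta+2\epsilon^2$ of $(w^j-w^i,0)$. For small $c_2$, the hypotheses of Lemma 4 therefore hold. Moreover $|\langle\bar w^j,w^i\rangle-1|\le4\epsilon^2$, so

$$\|b^j-a-s_j\zeta^j\|\le8\epsilon^2\sqrt T\le r.$$

Take $c_2\le c_3/(4K_0)$, with $c_3$ from Lemma 4. With probability at least $p_0$, that lemma gives a $j$ for which every point within $2r$ of $b^j$ is within $\rho_j$ of $\mathcal C(\kappa_j,\ell_j)$. Testing the points $b^j-2r\lambda$ gives $\Delta(b^j;\kappa_j,\ell_j)\ge2r-\rho_j$, and hence $\phi_j\ge r$. By (5), the probability in (4) is at least $p_0-3N\pi_0$. This exceeds $p_0/2$ for large $K_0$, because $N\le e^k$. ∎

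**Lemma 4** *There are absolute constants $p_0,c_3>0$ such that the following holds, with $c_1$ and $T/k$ as in Lemma 3. Let $a$ be regular and $N/4\le|J|\le N$. Let the vectors $(\zeta_t^j)_{j\in J}$, for $t\le T$, be independent and identically distributed centered Gaussians, with unit variances and correlations at most $2\cdot10^{-5}$. Let $s_j\in[c\epsilon,3\epsilon]$ and $\kappa_j\ge\kappa_0$. With probability at least $p_0$, some $j$ satisfies*

$$\operatorname{dist}(a+s_j\zeta^j+y,\ \mathcal C(\kappa_j,\ell))\le\operatorname{dist}(a+y',\ \mathcal C(\kappa_j,\ell))$$

*for all $\ell\ge0$ and all $y,y'$ of norm at most $c_3\epsilon\sqrt k$.*

**Proof** Lagrange duality for the projection, with multiplier $\kappa-\theta$, gives

$$\tfrac12\operatorname{dist}(b,\mathcal C(\kappa,\ell))^2=\sup_{\theta\le\kappa}\int_\theta^\kappa(H_b(x)-\ell)\,dx.$$

Writing $d=s_j\zeta^j+y$, it suffices to find a $j$ with

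$$\int_\theta^{\kappa_j}(H_{a+d}-H_{a+y'})\,dx\le0\quad\text{for all }\theta\le\kappa_j.\tag{7}$$

Sort the entries of $a$ in increasing order. Put $n_j=n(\kappa_j)$ and

$$\Sigma_j(n)=\sum_{t\le n}\zeta_t^j,\qquad X_j=\frac{\Sigma_j(n_j)}{\sqrt{n_j}},\qquad Y_j=\max_{0\le n\le n_j}\Big(\frac n{n_j}X_j-\frac{\Sigma_j(n)}{\sqrt{n_j}}\Big).$$

The variable $Y_j$ is the maximum of a sampled Brownian bridge. It is independent of $X_j$ and satisfies $\Pr(Y_j>u)\le e^{-2u^2}$. Let $A^2=2(1-10^{-4})\log(|J|+1)$, so that $A\ge\max(1,c\sqrt k)$.

With probability at least an absolute constant $2p_0$, some $j$ has $X_j\ge A$ and $Y_j\le A/100$. For bounded $|J|$, a single index suffices. As $|J|\to\infty$, Slepian's inequality gives $\max_jX_j\ge A$ with probability tending to one, while

$$\Pr(\exists j:X_j\ge A,\ Y_j>A/100)\le|J|e^{-A^2/2-2A^2/10^4}\to0.$$

Next we control the examples that cross a hinge. Define the 1-Lipschitz function

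$$\Xi(d)=\max_{u\le T}\big\|(|d|-|a-a_u\mathbf 1|/4)_+\big\|.$$

At $d=s_j\zeta^j$, the interval condition on $a$ bounds the mean square of each norm by $KT\epsilon^3$. Gaussian concentration gives $\Xi(s_j\zeta^j)^2\le KT\epsilon^3$ for all $j$, except with probability $NTe^{-T\epsilon}=o(1)$. Adding $y$ only changes $K$, because $k=o(T\epsilon)$. Choosing $a_u$ nearest to $x$ gives, for every real $x$,

$$\sum_{t:\,|d_t|\ge|a_t-x|}d_t^2\le4\,\Xi(d)^2\le KT\epsilon^3.\tag{8}$$

Splitting at $|d_t|=\epsilon$ shows that the corresponding sum of $|d_t|$ is at most $KT\epsilon^2$. This bounds the error in linearizing $H_{a+d}(x)$ at $a$. Convexity bounds $H_{a+y'}(x)$ below by its linearization.

For the selected $j$, put $\Gamma=s_jA\sqrt{n_j}\ge c\epsilon\sqrt{kn_j}$. For $0\le x\le\kappa_j$ we obtain

$$H_{a+d}(x)-H_{a+y'}(x)\le-s_j\Sigma_j(n(x))+2c_3\epsilon\sqrt{kn_j}+KT\epsilon^2\le-\Gamma\Big(\frac{n(x)}{n_j}-0.03\Big).$$

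The last step holds when $c_3$ and $c_1\sqrt\beta$ are small, since $T\epsilon\le2c_1\sqrt\beta\sqrt{kn_j}$.

By regularity and monotonicity, the average of $n(x)/n_j$ over $[\theta,\kappa_j]$ is at least $1/8$ for every $\theta\in[0,\kappa_j)$. This proves (7) for $\theta\ge0$, with value at most $-0.09\,\Gamma\kappa_j$ at $\theta=0$. By (8) at $x=0$, the negative half-line adds at most $KT\epsilon^3\le0.01\,\Gamma\kappa_j$. So (7) holds for all $\theta$. ∎

**Corollary 5** *With constants depending on $k$, Theorem 1 holds for every penalty invariant under signed permutations of rows and of columns.*

**Proof** Lemma 3 needs no symmetry, and the proof of Theorem 1 rescales only whole rows and columns. It invokes Lemma 2 with all $q_m=q$. There, entry signs are used only for the second term of (3). Keep just the largest column of $W'$ and use row signs instead. This replaces $\|q\|_1$ by $\|q\|_\infty\ge\|q\|_1/k$, so the argument works with $41k$ in place of 41. ∎

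## Appendix B. Lower Bound for Unequal Tasks

**Theorem 6** *Let $T\ge Kk$ and $D\ge Kn_*$. For every $M$, every feature-symmetric penalty and every $C>0$, some balanced $W^*$ has risk at least $c(k/T+\eta^2/M)$.*

**Proof** The first term holds for every estimator, by the counting argument of Long (1995). Draw the rows independently and uniformly from the balanced unit vectors on $S$. These occupy a fraction at least $c^{k-1}$ of the sphere, because a Gaussian vector with all entries in $[1,2]$ is balanced after normalization. Given the other tasks and its own inputs, a task has at most $2(eT/(k-1))^{k-1}$ possible labelings. Each resulting estimate is within angle $\theta$ of at most a fraction $(K\theta)^{k-1}$ of the sphere. So the angle exceeds $ck/T$ with probability at least $1/2$.

For the second term we may assume $M\le1/\eta$, since otherwise the first term dominates. Use the setup of Appendix A, with $\beta$ from Lemma 7. Let $I_m$ be the event that row $m$ is inaccurate, and $A_m$ the event that it is accurate with scale at most $41/\eta$.

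If none of these events occurs, shrinking the entries of $\hat W$ produces a matrix excluded by Lemma 2. Therefore

$$\sum_m\big(\Pr(I_m)+\Pr(A_m)\big)\ge1/2.$$

Condition on the other tasks and use the single-task reduction. By Lemma 7, either $A_m$ or accuracy with scale above $\beta/\eta$ has conditional probability at most $e^{-cn_*}$. In the second case, Lemma 3 gives $I_m$ conditional probability at least $p/2$. Averaging over both cases,

$$\Pr(A_m)\le e^{-cn_*}+(2/p)\Pr(I_m).$$

As $Me^{-cn_*}=o(1)$, we get $\sum_m\Pr(I_m)\ge c$. The average risk is at least $c\delta/M$. ∎

**Lemma 7** *There is an absolute $\beta\ge41$ such that the following holds for large $T/k$. For one task with $w^*$ uniform on $\mathcal P$, any strongly convex sign-invariant penalty $R$, and any $C>0$, at least one of these events has probability at most $e^{-cn_*}$:*

1. *the minimizer is accurate with scale at most $B_0=41/\eta$;*
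2. *the minimizer is accurate with scale above $B_1=\beta/\eta$.*

**Proof** Put $n_0=T/(8B_0)$ and note that $\epsilon B_1\sqrt T=o(\sqrt{n_0})$. Let $\mathcal V_\tau$ be the set of vectors $v$ supported outside $S$ with $\|v\|\le\delta B_0$ and $R(v)\le\tau$. Let $\tau^*$ be the least $\tau$ at which its Gaussian width reaches $\sqrt{n_0}/5$, or $\infty$ if there is none.

We use a consequence of Gordon's (1985) inequalities and Gaussian concentration. For a compact convex set $\mathcal V$ inside the ball of radius $\rho$, the support function of $G\mathcal V$ is within $2\rho\sqrt T$ of the width of $\mathcal V$ on the whole unit sphere, except with probability $2e^{-T/2}$. Apply this to $\mathcal V_{\tau^*}$ and to the closure of $\bigcup_{\tau<\tau^*}\mathcal V_\tau$.

Together with Chernoff bounds, this shows that, except with probability $e^{-cn_*}$, a sample is *typical* in the following sense:

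- $n(1/(2B_0))\ge n_0$, $\;n(8/B_1)\le16T/B_1$, and $\|Z_S\|_{\rm op}\le3\sqrt T$;
- $\|Gv\|\le\sqrt{n_0}/4$ for all $v\in\mathcal V_\tau$ with $\tau<\tau^*$;
- if $\tau^*<\infty$, then $G\mathcal V_{\tau^*}$ contains the ball of radius $\sqrt{n_0}/6$.

Let $q\in\mathbb R^S$ be within $3\epsilon$ of the truth and let $B\in[B_1/4,B_1]$. For a typical sample and large $\beta$,

$$\|(2\cdot\mathbf 1-BZq)_+\|\le8\sqrt{T/B_1}+9\epsilon B_1\sqrt T\le\sqrt{n_0}/24.\tag{9}$$

In particular $L(Bq)\le n_0/576$.

Suppose one typical sample has a minimizer $w$ of the first kind, and another, possibly with a different truth, has a minimizer $w'$ of the second kind. It suffices to derive a contradiction. The sum of their optimal values is at least $R(w)+R(w')+CL(w)$, where $L$ belongs to the first sample. Let $\tilde w=B_1\bar w'_S$, so that $R(\tilde w)\le R(w')$.

If $L(w)\ge n_0/8$, use $(w_S+\tilde w)/2$ on both samples. By convexity and (9), the two objectives total at most $R(w)+R(w')+Cn_0/288$, a contradiction.

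If $L(w)<n_0/8$, let $B$ be the scale of $w$. Summing over the examples with $a_t<1/(2B_0)$ and using Cauchy–Schwarz gives $\|Z(w-Bw^*)\|\ge3\sqrt{n_0}/8$. The coordinates in $S$ contribute $o(\sqrt{n_0})$. So the remaining part $v$ of $w$ has $\|Gv\|>\sqrt{n_0}/4$, which forces $\tau^*\le R(v)\le R(w)$.

By (9), each of the two samples now has a $v''\in\mathcal V_{\tau^*}$ with $Gv''/4=(\mathbf 1-Z\tilde w/4)_+$. The vector $(\tilde w+v'')/4$ has zero loss on that sample and penalty at most $(R(w)+R(w'))/4$. Since $R(w')>0$, this is again a contradiction. ∎

## Appendix C. Upper Bounds for Spike-and-Slab Priors

**Theorem 8** *Put*

$$\Lambda=1+\log(DT)\min\{1,1/(M\eta)\},\qquad\bar\eta=(k\Lambda/T)^{1/3},\qquad\nu=7\sqrt{M\Lambda T\bar\eta}.$$

*For all sufficiently large $\alpha$, MED with $\sigma_m=1$ and $C=\ell_\alpha/\nu$ has risk at most $K\bar\eta^2$ for every $W^*$, balanced or not.*

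**Proof** We may assume that $\bar\eta$ is small. By Section 4 it suffices to bound the expected error of the worst solution of (2).

Restrict (2) to the columns $S$. Note that $\nu\sqrt{kM}=7MT\bar\eta^2$. Evaluating at $W^*/\bar\eta$ and applying a Chernoff bound shows that the restricted optimum is at most $V=9MT\bar\eta$, except with probability $e^{-MT\bar\eta/3}$.

The restricted dual maximizes $\sum_m\|\lambda_m\|_1$ over $\lambda_m\in[0,1]^T$ subject to $\|U^d\|\le\nu$ for $d\in S$. Here $U$ has rows $Z_m^\top\lambda_m$ and columns $U^d$. Choose a dual solution that depends only on the columns $S$. It satisfies $\sum_m\|\lambda_m\|_1\le V$.

For $d\notin S$, the entries of $U^d$ are conditionally independent centered Gaussians. Their variances sum to at most $V$, and each is at most $\min(V,T)$. Except with probability $1/T$, all such $d$ satisfy

$$\|U^d\|\le\sqrt V+\sqrt{2\min(V,T)\log(DT)}\le\sqrt{3V\Lambda}<\nu.$$

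So these multipliers also solve the full dual. Every solution of (2) is then supported on $S$ and satisfies $\lambda_m^\top(\mathbf 1-Z_mw_m)=L_m(w_m)$.

We apply Lemma 9 to each task. Each coordinate of its partial sum $\Sigma(n)$ is a Gaussian random walk with step variance at most 1. Hence

$$Y_d=\max_{n\ge0}\big(|\Sigma(n)_d|-n\bar\eta/\sqrt k\big)\quad\text{satisfies}\quad\Pr(Y_d>u)\le2e^{-2u\bar\eta/\sqrt k}.$$

It follows that $\|\Sigma(n)\|\le\|Y\|+n\bar\eta$ and $\mathrm E\|Y\|\le k/\bar\eta$. The dual constraints give $\frac1M\sum_m\|Z_{m,S}^\top\lambda_m\|\le\nu\sqrt{k/M}$. The exceptional events contribute $O(k/T)$ to the risk, which is therefore at most

$$\frac KT\Big(\nu\sqrt{k/M}+\frac k{\bar\eta}+\frac{\bar\eta V}M+k\log\frac Tk\Big)\le K\bar\eta^2.\qquad∎$$

For later use, when $M=1$ we have $\|Y\|\le k\Lambda/\bar\eta=T\bar\eta^2$ except with probability $2ke^{-2\Lambda}\le1/T$. In that case all solutions have error at most $K\bar\eta^2$ with probability $1-Kk/T$.

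**Lemma 9** *Consider one task with $T\ge Kk$. Let $\Sigma(n)$ be the sum of the rows of $F$ belonging to the $n$ smallest entries of $a$. With probability at least $1-k/T$, whenever $w\in\mathbb R^S$ and $\lambda\in[0,1]^T$ satisfy $\lambda^\top(\mathbf 1-Zw)=L(w)$, the error of $w$ is at most*

$$\frac KT\Big(\|Z_S^\top\lambda\|+\|\Sigma(n)\|+k\log\frac Tk\Big)\quad\text{for some }n\le K\Big(\|\lambda\|_1+k\log\frac Tk\Big).$$

**Proof** Apply the relative Vapnik–Chervonenkis inequalities (see Boucheron et al., 2005) to intersections of two halfspaces in $\mathbb R^S$. With the stated probability, the observed and expected numbers of examples in every such set agree up to a factor 2 and an additive $Kk\log(T/k)$.

If $w=0$, then $\lambda=\mathbf 1$ and $\|Z_S^\top\lambda\|\ge\sum_ta_t\ge cT$, so the claim holds. Otherwise put $\kappa=1/\|w\|$ and $n=n(\kappa)$. Let $\theta$ be the angle between $w$ and $w^*$, and write $b=\kappa Zw=a\cos\theta+\zeta\sin\theta$, where $\zeta=Fe$ for a unit vector $e\perp w^*$. The subgradient inequality between $w$ and $w^*/\kappa$ gives

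$$\theta\|Z_S^\top\lambda\|\ge H_b(\kappa)-H_a(\kappa)\ge(1-\cos\theta)\sum_{a_t<\kappa}a_t+\sum_{a_t\ge\kappa}(\kappa-b_t)_+-\theta\|\Sigma(n)\|.$$

If $\kappa>1$, the first term on the right is at least $cT\theta^2$.

If $\kappa\le1$, the region $\{a_t\ge\kappa,\ b_t\le\kappa-\theta\}$ has probability at least $c\theta$. Indeed, for $\theta\le\pi/2$ it contains $\{\kappa\le a_t\le\kappa+\theta,\ \zeta_t\le-\pi\}$, and otherwise it contains $\{a_t\ge4,\ \zeta_t\le-4\}$. So the second term is at least $\theta(cT\theta-Kk\log(T/k))$.

Dividing by $\theta$ proves the error bound in both cases. Finally, the region $\{a_t<\kappa,\ b_t<\kappa\}$ has at least half the probability of $\{a_t<\kappa\}$, and its examples have $\lambda_t=1$. This gives the bound on $n$. ∎

**Theorem 10** *Let $T\ge Kk^{7/4}\log(DT)$. Take $\sigma_1=1$, $\sigma_m=\sigma$ for $m\ge2$, and $C=\ell_\alpha/\nu$, where $\nu$ is the value in Theorem 8 for $M=1$. If $\sigma$ and then $\alpha$ are sufficiently large, MED has risk at most*

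$$K\left(\frac kT+\frac1M\Big(\frac{k\log(DT)}T\Big)^{2/3}\right)$$

*for every balanced $W^*$.*

**Proof** By Section 4 it suffices to study the solutions of (2) as $\sigma\to\infty$. Let $V^*=\min_w\{L_1(w)+\nu\|w\|_1\}$. The proof of Theorem 8 shows that the following hold with probability $1-Kk/T$:

- There is a dual solution $\lambda$ for which $u=Z_1^\top\lambda$ satisfies $|u_d|\le\nu$, strictly for $d\notin S$.
- Every minimizer is supported on $S$ and has angle at most $K(k\log(DT)/T)^{2/3}$ with $w_1^*$.

By the assumption on $T$, this angle is below $1/(2\sqrt k)$. Since $w_1^*$ is balanced, every minimizer has support exactly $S$.

Fix such a sample. The constants in $O(\cdot)$ may depend on it. Take a minimizer for the first row, and for each other row a multiple of $w_m^*$ with zero loss. This shows that the optimum of (2) is at most $V^*+O(\sigma^{-2})$. Hence the first rows of the solutions stay bounded and accumulate at single-task minimizers.

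Put $\rho_d^2=\sum_{m\ge2}W_{md}^2$. Since $L_1(w_1)\ge V^*-\langle u,w_1\rangle$, every solution satisfies

$$\sum_{m\ge2}L_m(w_m)+\sum_d\Big(\nu\sqrt{W_{1d}^2+\rho_d^2/\sigma^2}-u_dW_{1d}\Big)=O(\sigma^{-2}).$$

All terms are nonnegative. For $d\notin S$ the $d$th term is at least $(\nu-|u_d|)\rho_d/\sigma$, so $\rho_d\to0$. For $d\in S$, boundedness of $W_{1d}$ gives $\rho_d=O(1)$. Thus the other rows stay bounded, and all their accumulation points are supported on $S$ and classify their training data correctly.

Balcan and Long (2013) show that, with probability $1-\xi$, every homogeneous halfspace in $\mathbb R^k$ consistent with $T$ Gaussian examples has error at most $K(k+\log(1/\xi))/T$. So each of these $M-1$ tasks has limiting expected error at most $Kk/T$. Adding the first task and the exceptional event completes the proof. ∎
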